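\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\PFM}{\textsc{Proportionally Fair Matching}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}

\title{Proportionally Fair Matching in Polynomial Time:\\ Near-Optimal Bounds for Any Number of Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matching in an edge-colored graph is proportionally fair if each color makes up between an $\alpha$ and a $\beta$ fraction of it. Bandyapadhyay, Fomin, Inamdar and Simonov showed that, under ETH, every approximation algorithm for the largest such matching needs time exponential in the number of colors. We show that approximability in polynomial time is governed by a different quantity: the \emph{quota} $k$, the least number of edges that a color receives in an optimum. For general graphs, any number of colors, and no violation of fairness, we obtain the ratio $1-O(\log^2k/k)$ in expected polynomial time. Beating $1-1/k$ is NP-hard. With edge weights, we show that the best polynomial-time ratio is $1-\Theta(1/\sqrt k)$ unless P${}={}$NP. The weighted bound comes from a Beck--Fiala theorem for matchings and for matroid intersection. It also yields a fair form of K\H{o}nig's theorem: a bipartite multigraph of maximum degree $\Delta$, with at least $k\Delta$ edges of each color, splits into $\Delta+O(\Delta/\sqrt k+\log\Delta)$ exactly proportional matchings. The term $\Delta/\sqrt k$ is necessary.
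\end{abstract}

\section{Introduction}

Many automated decisions are assignments: of students to schools, workers to tasks, or products to customers. An assignment that only maximizes volume or value can leave some groups of people badly underserved. A standard remedy is to prescribe the share of the outcome that each group receives, and then to ask what this requirement costs in quality and in computation.

For matchings, this was formalized by Chierichetti et al.~\cite{CKLV}. Every edge has one of $\ell$ colors, and a matching is \emph{$(\alpha,\beta)$-balanced} if the share of every color lies in $[\alpha,\beta]$. The \PFM{} problem asks for a largest balanced matching. Bandyapadhyay, Fomin, Inamdar and Simonov~\cite{BFIS} studied it for general $\ell$. They gave a $1/(4\ell)$-approximation that takes time $2^{O(\ell)}n^{O(1)}$ and slightly violates fairness. They also proved that under ETH no approximation without violation is possible in time $2^{o(\ell)}n^{O(1)}$.

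Their motivating application is product recommendation. If customers are classified by region, age and other traits together, there may be thousands of groups, and time $2^\ell$ is out of reach. On the other hand, each group is then typically owed many recommendations, whereas in the hard instances of~\cite{BFIS} each group is owed a single edge. They also point out that one may need to serve customers repeatedly, by removing one matching after another from the graph. All of these rounds should then be fair. This leads to the question we address. \emph{When the number of groups is unrestricted, how well can exact proportional fairness be achieved in polynomial time, as a function of how much each group is owed?}

\subsection{Our results and contributions}

The \emph{quota} of a matching is the least number of edges it contains of any one color. Let $k$ be the quota of an optimum; in the unweighted problem $k\ge\alpha\cdot\OPT$. All hidden constants below are absolute, and no algorithm violates fairness.

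\begin{itemize}
\item We give a $(1-O(\log^2k/k))$-approximation for \PFM{} in general graphs, in expected polynomial time (Theorem~\ref{thm:unweighted}). It rests on a rounding theorem: if a fractional matching has mass at most $K$ in every color, it can be rounded with loss $O(\log^2K)$ in every color, whatever the size of the graph (Theorem~\ref{thm:additive}). In the $\beta$-limited case $\alpha=0$, the same ratio holds with $\beta\cdot\OPT$ in place of $k$ (Theorem~\ref{thm:beta}).
\item With edge weights, we give a deterministic $(1-O(1/\sqrt k))$-approximation (Theorem~\ref{thm:weighted}). It rests on a Beck--Fiala theorem for matchings and matroid intersection: after scaling the marginals by $1-1/L$, any column-sparse linear system can be preserved up to $O(L)$ in every outcome (Theorem~\ref{thm:BF}).
\item A bipartite multigraph of maximum degree $\Delta$, with at least $k\Delta$ edges of each color, can be partitioned into $\Delta+O(\Delta/\sqrt k+\log\Delta)$ exactly proportional matchings. Some such graphs need $\Delta+\Omega(\Delta/\sqrt k)$ (Theorem~\ref{thm:rounds}).
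\item Even on disjoint unions of paths, it is NP-hard to beat $1-1/k$ without weights, or $1-\Omega(1/\sqrt k)$ with weights (Theorem~\ref{thm:hard}).
\end{itemize}
Thus the unavoidable loss is determined up to a constant factor in the weighted problem, and up to a factor $O(\log^2k)$ in the unweighted one. The total inapproximability found in~\cite{BFIS} disappears once the quota exceeds an absolute constant.

\subsection{Related work}

The closest result is due to Balasubramanian, Kalyanasundaram and Velauthapillai~\cite{BKV}. In deterministic polynomial time they round a fractional bipartite $b$-matching, or a point in the intersection of two matroid polytopes, with loss $O(\log|E|)$ per color. They ask for sublogarithmic loss and for an extension beyond bipartite graphs. Their bound gives nothing for quotas below $\log|E|$. Theorem~\ref{thm:additive} holds in general graphs and has no dependence on $|E|$. It is sublogarithmic when $\log K=o(\sqrt{\log|E|})$; for much larger $K$ their bound is the smaller one.

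For weighted bipartite graphs, Duppala et al.~\cite{DGLMS} obtain the ratio $1/2$ in expectation. Each fairness constraint holds up to a factor $1\pm\delta$ with a probability that grows with the mass of its color. Chekuri, Vondr\'ak and Zenklusen~\cite{CVZ} preserve marginals up to $1-\varepsilon$ with Chernoff-type tail bounds; see also~\cite{AFK,Bansal}. A union bound over colors then needs quotas that grow with $\log\ell$. For a constant number of budget constraints see~\cite{GRSZ}, and for Bounded Color Matching see~\cite{Stamoulis}. The Beck--Fiala theorem~\cite{BF} extends to the bases of one matroid~\cite{KLS,BLRT} and fails for common bases of two~\cite{BLRT}. Lotteries over assignments under additional quotas are studied in~\cite{BCKM,AN}.

Aharoni et al.~\cite{AAB} proved topologically that paths and cycles have nearly fair independent sets. Finding such sets in cycles is PPA-complete~\cite{Haviv}. Hogan, Scott and Tsarev~\cite{HST} use necklace splitting to find nearly color-balanced perfect matchings.

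We borrow several techniques. Rounding by repeated halving goes back to~\cite{LSV}, and~\cite{BKV} use it to reduce to graphs of maximum degree two. Alternating linear algebra with cuts is the method of Alon and Graur~\cite{AG}. Breaking an instance into small pieces at random and solving those exhaustively is due to Beck~\cite{Beck}. Random cuts of alternating paths appear in~\cite{AFK,CVZ}, and matroid refinement is from~\cite{LOSZ}. The new ingredients are the sampling rule of Section~\ref{sec:unweighted} with its analysis, and the deferred cuts of Section~\ref{sec:weighted}.

\section{Preliminaries}\label{sec:prelim}

Graphs may have parallel edges, and all numerical input is rational. The edges of $G=(V,E)$ are partitioned into color classes $E_1,\dots,E_\ell$. We write $x(S)=\sum_{e\in S}x_e$ and let $\one_S$ be the incidence vector of $S$. The matching polytope of $G$ is $P(G)$, and the independent set polytope of a matroid $\cM$, given by an oracle, is $P(\cM)$. Consider an intersection of such polytopes with explicit linear constraints. In polynomial time one can optimize over it, and write any of its points as a convex combination of at most $|E|+1$ vertices~\cite{GLS}.

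\begin{definition}
A vector $u\in\mathbb R^\ell_{\ge0}$ is \emph{balanced} if $\alpha\|u\|_1\le u_c\le\beta\|u\|_1$ for all $c$. A matching $M$ is balanced if $(|M\cap E_c|)_c$ is. Its \emph{quota} is $\min_c|M\cap E_c|$.
\end{definition}

The empty matching is balanced, and our algorithms return it when their guarantee is vacuous. For weights $w\ge0$ we use the relaxation
\[
\max\{w\cdot x:\ x\in P(G),\ (x(E_c))_c\text{ is balanced},\ x(E_c)\ge k\text{ for all }c\}.\tag{$\mathrm{LP}_k$}
\]
The algorithms try every $k\le|V|$ and keep the best result, so $k$ need not be known.

\begin{proposition}[{\cite[Theorem 1.8]{AAB}}]\label{prop:cycle}
For every partition $V_1,\dots,V_m$ of the vertices of a cycle, some independent set contains at least $|V_i|/2-1$ vertices of each $V_i$.
\end{proposition}

The same then holds for disjoint unions of paths. The next lemma supplies integer targets that are exactly fair.

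\begin{lemma}\label{lem:targets}
Let $u$ be balanced with all $u_c\ge h\ge4$. One can compute a balanced integer vector $z$ with $(1-3/h)u\le z\le u$.
\end{lemma}
\begin{proof}
Let $u_-$ and $u_+$ be the smallest and largest entries of $u$. Put $a=\lfloor u_-\rfloor$, $b=\lfloor(1-2/h)u_+\rfloor$, $\lambda=a/u_-$ and $\mu=b/u_+$. Then $1-1/h\le\lambda\le1$ and $1-3/h\le\mu\le1-2/h$. Set $z_c=\min\{b,\lfloor\lambda u_c\rfloor\}$. Since $\lfloor\lambda u_c\rfloor\ge(1-2/h)u_c$, we have $\mu u\le z\le\lambda u$. Hence $z_c\le\mu u_+\le\beta\mu\|u\|_1\le\beta\|z\|_1$. If $b\ge a$, then $z_c\ge a=\lambda u_-\ge\alpha\lambda\|u\|_1\ge\alpha\|z\|_1$. If $b<a$, then all $z_c$ equal $b$, and $\alpha\le1/\ell$ because $u$ is balanced and nonzero.
\end{proof}

\noindent\textbf{Merging.}
A \emph{list of height $j$} is a sequence of $2^j$ matchings of $G$. We denote the average of their incidence vectors by $x^{(j)}$. Given $x\in P(G)$, write it as a convex combination of at most $|E|+1$ matchings, and let $\Lambda_i$ be the sum of the first $i$ coefficients. Let $J$ be the least integer with $2^J\ge(|E|+1)^2$. Draw $U$ uniformly from $[0,1)$ and take $\lfloor2^J\Lambda_i+U\rfloor-\lfloor2^J\Lambda_{i-1}+U\rfloor$ copies of the $i$-th matching. This is a list of height $J$ with
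\begin{equation}\label{eq:start}
\Ex\,x^{(J)}=x\qquad\text{and}\qquad\|x^{(J)}-x\|_1\le1 .
\end{equation}
Given a list of height $j+1$, pair up its matchings and draw each pair on its own copy of $V$, an edge common to the pair being drawn twice. The resulting \emph{merge graph} $H_j$ is bipartite and has maximum degree at most two. Every matching $M$ of $H_j$ is a list of height $j$. For any $a\in\mathbb R^E$, copied to the edges of $H_j$,
\begin{equation}\label{eq:merge}
a\cdot x^{(j)}=2^{-j}a(M)\qquad\text{and}\qquad a\cdot x^{(j+1)}=2^{-j}\cdot\tfrac12a(E(H_j)).
\end{equation}
So an error made in rounding the all-$\frac12$ vector on $H_j$ is divided by $2^j$. After the steps $j=J-1,\dots,0$ we hold a single matching of $G$.

\section{A $(1-O(\log^2k/k))$-Approximation for \PFM}\label{sec:unweighted}

We first handle one merge. Let $H$ be a bipartite graph of maximum degree at most two, whose $\ell$ color classes have at most $N$ edges each, where $N\ge2$. Put $r=\lceil4\log_2N\rceil+6$.

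\medskip\noindent\textbf{The Algorithm.}
We maintain a fractional matching $y$ of $H$, initially $\frac12$ everywhere. An edge is \emph{live} if $0<y_e<1$. A \emph{string} is a connected component of the live edges, so it is a path or an even cycle. Give the edges of a string alternating signs. Its \emph{color vector} has, in coordinate $c$, the sum of the signs of its edges of color $c$. Perform the following steps while either applies.
\begin{description}
\item[Push.] Suppose the color vectors of the strings have a nontrivial linear dependence, with coefficients $\delta_S$. On each string $S$, add $\theta\delta_S$ times the sign of $e$ to $y_e$. Increase $\theta$ from $0$ until some live edge becomes integral.
\item[Sample.] A color is \emph{due} if it has live edges, and either it was never sampled or its number of live edges is at most half of what it was just before its last sampling. Take a due color, draw $r$ of its live edges independently and uniformly, and set $y_e=0$ on them.
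\end{description}
At the end, join two strings if they share a color. The union of the strings in a connected class is a \emph{cluster}. If some cluster has $m$ colors with $N^m\ge4\ell$, restart. Otherwise, finish each cluster by Lemma~\ref{lem:finish} below.

\subsection{The Analysis}

Two invariants hold throughout: adjacent live edges have values summing to $1$, and an integral edge adjacent to a live edge has value $0$. Indeed, a push makes whole strings integral, and a sampling only creates zeros. In particular $y$ remains a fractional matching.

Every step reduces the number of live edges. A push multiplies the common denominator of $y$ by an integer of polynomial length, so one run takes polynomial time. Pushes preserve the mass of every color. A color is sampled at most $1+\log_2N$ times, so it loses mass at most $r(1+\log_2N)$.

At the end the color vectors are linearly independent. Hence a cluster with $m$ colors consists of at most $m$ strings. This gives clusters short descriptions, although they may contain many edges.

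\begin{lemma}\label{lem:shatter}
A run ends in a restart with probability at most $1/2$.
\end{lemma}
\begin{proof}
Let $\Gamma$ be the graph on the colors in which two colors are adjacent if they occur on adjacent edges of $H$. Its maximum degree is at most $2N$. Call $X\subseteq E(H)$ an \emph{$m$-candidate} if it has at most $m$ components and its colors form a connected set of size $m$ in $\Gamma$. Every cluster with $m$ colors is an $m$-candidate.

By the standard count of subtrees, $\Gamma$ has at most $\ell(2eN)^m$ connected sets of size $m$. Each such set of colors has at most $mN$ edges. Orient each component of $H$, and fix a starting edge on each cycle. A candidate is determined by the set of first edges and the set of last edges of its components. Given the colors, each of these two sets has at most $\sum_{i\le m}\binom{mN}i\le(eN)^m$ possibilities. So there are at most $\ell(2e^3N^3)^m$ $m$-candidates.

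Fix an $m$-candidate $X$, and let $X_c$ be its edges of color $c$. Call a sampling of a color $c$ of $X$ \emph{critical} if, just before it, the live edges of color $c$ include $X_c$ and number fewer than $2|X_c|$. Each color has at most one critical sampling, because at its next sampling it has fewer than $|X_c|$ live edges. Conditioned on the whole past, a critical sampling avoids $X_c$ with probability at most $2^{-r}$.

Suppose that $X$ is a cluster at the end. Then for each of its colors $c$, the live edges of color $c$ are exactly $X_c$, and $c$ is not due. So the last sampling of $c$ was critical, and it avoided $X_c$. Thus $m$ critical samplings occur and all of them avoid $X$. This has probability at most $2^{-rm}\le(64N^4)^{-m}$.

As $2e^3<64$, the expected number of clusters with $m$ colors is at most $\ell N^{-m}$. The sum of these terms over all $m$ with $N^m\ge4\ell$ is at most $1/2$.
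\end{proof}

\begin{lemma}\label{lem:finish}
Every cluster $X$ contains a matching with at least $y(X_c)-4$ edges of each color $c$. If $X$ has $m$ colors and $N^m<4\ell$, such a matching can be found in polynomial time.
\end{lemma}
\begin{proof}
The matrix of the color vectors of the strings of $X$ has a nonzero maximal minor. A nonzero term in its expansion assigns to the strings distinct colors that occur on them. Delete one edge of the assigned color from each string. This costs each color at most $1$ and leaves a disjoint union of paths.

Apply merging to $y$ on these paths. Each merge graph consists of paths and pairs of parallel edges, so its line graph is a disjoint union of paths. By Proposition~\ref{prop:cycle}, each merge can be done with loss at most $1$ per color. By \eqref{eq:start} and \eqref{eq:merge}, the total loss is at most $1+1+\sum_{j\ge0}2^{-j}=4$.

To find the matching, scan the strings edge by edge and record all attainable vectors of color counts. Also record whether the first and the latest edge of the current string are used. This dynamic program has at most $(N+1)^m\le N^{2m}<16\ell^2$ count vectors.
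\end{proof}

By the second invariant, these matchings together with the edges of value $1$ form a matching of $H$. It contains half of each color class, up to a loss of $O(\log^2N)$.

\begin{theorem}\label{thm:additive}
Let $K\ge2$ and let $x\in P(G)$ satisfy $x(E_c)\le K$ for all $c$. In expected polynomial time one can find a matching $M$ with $|M\cap E_c|\ge x(E_c)-O(\log^2K)$ for all $c$.
\end{theorem}
\begin{proof}
Merge using the algorithm above. After each merge, discard surplus edges so that at most half of each color class of $H_j$ is used. Then $x^{(j)}(E_c)\le K+1$ for every $j$, so we may take $N=2^{j+1}\lceil K+1\rceil$ in $H_j$. The total loss is $1+\sum_{j\ge0}2^{-j}\,O((j+\log K)^2)=O(\log^2K)$.
\end{proof}

Using \cite[Theorem 2]{BKV} for the merges instead extends their loss of $O(\log|E|)$ to general graphs. So the smaller of the two bounds is always available.

\begin{theorem}\label{thm:unweighted}
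In expected polynomial time one can find a balanced matching of size at least $(1-O(\log^2k/k))\,|M^*|$, for every balanced matching $M^*$ of quota at least $k\ge2$.
\end{theorem}
\begin{proof}
Let $x$ solve $\mathrm{LP}_k$ with unit weights. Greedily split each color class into subclasses of mass in $[k,2k+1]$, and apply Theorem~\ref{thm:additive} to the subclasses. The resulting matching has at least $u_c=(1-\eta)x(E_c)$ edges of color $c$, where $\eta=O(\log^2k/k)$. We may assume $k\ge8$ and $\eta\le1/2$. Apply Lemma~\ref{lem:targets} to $u$ with $h=k/2$, and keep $z_c$ edges of color $c$. The result is balanced and has size at least $(1-6/k)(1-\eta)|M^*|$.
\end{proof}

\section{The $\beta$-limited Case}

When $\alpha=0$, an optimum may omit colors altogether, so its quota may be zero. The relevant parameter is then the upper bound.

\begin{theorem}\label{thm:beta}
Let $\alpha=0$ and $b=\beta\cdot\OPT\ge2$. In expected polynomial time one can find a balanced matching of size at least $(1-O(\log^2b/b))\,\OPT$.
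\end{theorem}
\begin{proof}
Guess $\OPT$ and find $x\in P(G)$ with $x(E)=\OPT$ and all $x(E_c)\le b$. While two classes have total mass at most $b$, unite them. Afterwards all classes have mass above $b/2$, except possibly one class $Z$. Theorem~\ref{thm:additive} gives a matching $M$ that loses at most $D=O(\log^2b)$ in each class, with $D$ an integer.

The subgraph $Z$ has a matching of size at least $x(Z)$. While $|M\cap Z|<x(Z)$, enlarge $M\cap Z$ by an augmenting path inside $Z$, and delete the at most two edges of $M\setminus Z$ at its ends. This happens at most $D$ times. Now every class $S$ has at least $(1-6D/b)x(S)$ edges in $M$.

Let $h=\lfloor b\rfloor-6D$, which we may assume is positive. Keep $\lceil h\,x(S)/b\rceil$ edges of each class $S$. Every color then has at most $h$ edges, and the total is at least $(h/b)\OPT=h/\beta$.
\end{proof}

\section{A $(1-O(1/\sqrt k))$-Approximation in the Weighted Case}\label{sec:weighted}

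With weights, a few lost edges may carry most of the value, so we must control the probability of losing each edge. We start with a standard variant of the Beck--Fiala theorem~\cite{BF,KLS}.

\begin{lemma}\label{lem:blocks}
Suppose each of several blocks has a probability distribution on finitely many options, and each option is a vector of $1$-norm at most $t$. In polynomial time one can pick one option per block, with the given marginals, so that their sum always differs from its expectation by at most $2t$ in every coordinate.
\end{lemma}
\begin{proof}
Treat the probabilities as variables, and freeze those equal to $0$ or $1$. Call a coordinate heavy if its absolute values over the fractional options sum to more than $2t$. If $f>0$ variables are fractional, they lie in at most $f/2$ blocks, and fewer than $f/2$ coordinates are heavy. Consider the polytope in which these variables are nonnegative, their blocks sum to $1$, and the heavy coordinates have their original expected values. It has fewer than $f$ equations, so each vertex has a zero variable. Move to a random vertex whose mean is the current point, and repeat. A coordinate that is no longer heavy changes by at most $2t$ afterwards.
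\end{proof}

Let $\cM_1,\cM_2$ be matroids on $E$, let $x\in P(\cM_1)\cap P(\cM_2)$, and let $L\ge2$ be an integer. Let $A$ be a matrix whose columns are indexed by $E$ and have $1$-norm at most $1$. The Beck--Fiala argument is obstructed by long alternating paths, which have many elements but one degree of freedom. We split such a path somewhere in a window of $L$ elements, and decide where only at the very end.

\medskip\noindent\textbf{Windows.}
At any time, each element is \emph{live}, \emph{settled}, or inside a window. On the live elements we keep matroids $\cN_1,\cN_2$ and a point $y\in P(\cN_1)\cap P(\cN_2)$. A settled element has a fixed value $y_e\in\{0,1\}$. Initially all elements are live, $\cN_i=\cM_i$, $y=x$, and all rows of $A$ are \emph{active}.

A \emph{window} is a sequence $f_1,\dots,f_L$ with two \emph{anchors} $f_0,f_{L+1}$ that lie in no window. Propagate the values of the anchors inwards by
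\[
a_0=y_{f_0},\quad a_j=1-a_{j-1},\qquad b_{L+1}=y_{f_{L+1}},\quad b_j=1-b_{j+1}.
\]
Define $v\in[0,1]^E$ by $v_e=y_e$ outside windows and by
\[
v_{f_j}=\frac{(L-j)a_j+(j-1)b_j}{L-1}\qquad(1\le j\le L)
\]
inside. Then $Av$ is an affine function of the live coordinates of $y$. Let $B$ be its linear part.

\medskip\noindent\textbf{The Algorithm.}
The first phase repeats the following steps until no element is live.
\begin{enumerate}
\item Settle every live $e$ with $y_e\in\{0,1\}$. In both matroids, delete $e$ if $y_e=0$ and contract it if $y_e=1$.
\item For $i=1,2$, find a maximal chain $\emptyset=S_0\subset\dots\subset S_q$ of tight sets of $\cN_i$, that is, sets whose $y$-mass equals their rank. Replace $\cN_i$ by the direct sum of the minors $(\cN_i|S_j)/S_{j-1}$ and $\cN_i/S_q$. Call the sets $S_j\setminus S_{j-1}$ \emph{parts}, and the two-element parts \emph{links}. A \emph{string} is a component of the multigraph that the links of both matroids form on the live elements.
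\item While some string has $L+2$ distinct consecutive elements $f_0,\dots,f_{L+1}$, make them a window with its anchors. Delete $f_1,\dots,f_L$ from both matroids, and discard the links containing them.
\item Deactivate every row whose row in $B$ has $1$-norm at most $6L+3$.
\item Let $Q$ be the set of points of $P(\cN_1)\cap P(\cN_2)$ for which $Av$ agrees with $Ax$ in all active rows. Replace $y$ by a random vertex of $Q$ with mean $y$.
\end{enumerate}
The second phase builds disjoint sets $I$ and $R$ by Lemma~\ref{lem:blocks}. Each window is a block with $L$ equally likely options. Option $p$ puts $f_p$ in $R$, and puts in $I$ the elements $f_j$ with $j<p$ and $a_j=1$, or with $j>p$ and $b_j=1$. Each settled element $e$ is also a block. With probability $1/L$ it goes to $R$, and otherwise it goes to $I$ exactly when $y_e=1$. An option that contributes $I'$ to $I$ and $R'$ to $R$ has the vector $(A\one_{I'}/L,\,A\one_{R'})$, of $1$-norm at most $2$.

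\subsection{The Analysis}

Step 2 keeps $y$ in the polytopes and only removes independent sets, and it can be done by submodular minimization (see~\cite{LOSZ}). By maximality of the chain, the tight sets of each new matroid are exactly the unions of its parts. A part has integer mass, so it has at least two elements. A link has mass $1$ and is a direct summand of rank one. Each element lies in at most one link of each matroid. Therefore strings are paths or even cycles, and the values along a string alternate between some $\gamma$ and $1-\gamma$. In particular $a_j=b_j=y_{f_j}$ when a window is opened, so $v$ changes only in Step 5.

When a window is opened, each anchor becomes a coloop of the matroid in which it lost its link. It stays a coloop while it is live, and a fractional coloop lies in no tight set. So the anchor is never again in a part of that matroid. Consequently anchors never enter windows, and an element anchors at most one window per matroid.

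\begin{lemma}\label{lem:progress}
If some element is live just before Step 5, then $y$ is not a vertex of $Q$.
\end{lemma}
\begin{proof}
Let there be $s\ge1$ strings. Call a pair $(e,i)$ \emph{free} if the live element $e$ lies in no link of $\cN_i$. Each string has at most two free pairs. Hence there are at most $2s/3$ parts with three or more elements.

Each string has at most $L+1$ elements, and these serve as anchors at most twice in total, since each such use occupies its own free pair. Anchoring a window adds at most $\sum_{j=1}^L(L-j)/(L-1)=L/2$ to the norm of a column of $B$. So the absolute values of the entries of $B$ sum to at most $(2L+1)s$. By Step 4, fewer than $s/3$ rows are active.

The directions that sum to zero on all links form a space of dimension $s$. The larger parts and the active rows impose fewer than $s$ further equations. So some nonzero direction $d$ satisfies all of them, and $y\pm\theta d\in Q$ for small $\theta>0$.
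\end{proof}

Step 5 ends at a vertex, and Step 2 can only shrink $Q$. By Lemma~\ref{lem:progress}, the next iteration must settle an element, open a window, or deactivate a row. So there are polynomially many iterations. The constraints defining $Q$, and hence its vertices, have length polynomial in the input.

\begin{lemma}\label{lem:core}
The set $I$ is independent in $\cM_1$ and $\cM_2$, and $\Pr[e\in I]=(1-1/L)x_e$ for all $e$. Moreover, in every outcome:
\begin{enumerate}
\item[(a)] $\|A(\one_I-(1-1/L)x)\|_\infty\le12L$;
\item[(b)] $\|A(\one_R-\one_E/L)\|_\infty\le4$;
\item[(c)] $|(I\cup R)\cap S|\ge x(S)$ for every set $S$ that is tight for $x$ in $\cM_1$ or $\cM_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $v$ is affine in $y$, it is a martingale during the first phase, and its final value has mean $x$. Given the first phase, $\Ex\one_I=(1-1/L)v$ and $\Ex\one_R=\one_E/L$. This gives the marginals. Lemma~\ref{lem:blocks} gives (b), and also $\|A(\one_I-(1-1/L)v)\|_\infty\le4L$.

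Consider a row at the moment it is deactivated, and let $F$ be the set of live elements then. In this row $Av$ still equals $Ax$. Anchors never enter windows, so $v$ outside $F$ remains the same affine function of $v|_F$ from then on. Each coordinate of $v|_F$ changes by at most $1$, so the row changes by at most $6L+3$. As $10L+3\le12L$, we get (a).

For $i=1,2$ define a set $I_i$ as follows. A settled element belongs to $I_i$ if $y_e=1$. In a window with option $p$, membership of $f_j$ is given by $a_j$ for $j<p$ and by $b_j$ for $j>p$. Membership of $f_p$ is given by $a_p$ if the link $\{f_{p-1},f_p\}$ belonged to $\cN_i$, and by $b_p$ otherwise. Then $I\subseteq I_i\subseteq I\cup R$, and every discarded link of $\cN_i$ contains exactly one element of $I_i$. These links were direct summands. Undoing the steps of the first phase one at a time therefore shows that the live part of $I_i$ is always independent in the current $\cN_i$. Hence $I_i$, and so $I$, is independent in $\cM_i$.

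Given the first phase, $\Pr[f_j\in I_i]$ is a convex combination of $a_j$ and $b_j$ whose coefficients are fixed when the window is opened. The martingale argument thus gives $\Ex\one_{I_i}=x$. If $S$ is tight in $\cM_i$, then $|I_i\cap S|\le x(S)$ always, with equality in expectation. So equality always holds, which proves (c).
\end{proof}

\begin{theorem}\label{thm:BF}
Let $x$ lie in the matching polytope of a graph, or in the intersection of two matroid polytopes. Let $L\ge2$ be an integer and let the columns of $A$ have $1$-norm at most $1$. In polynomial time one can sample a matching, respectively a common independent set, $M$ such that $\Pr[e\in M]=(1-1/L)x_e$ for all $e$ and, in every outcome,
\[
\|A(\one_M-(1-1/L)x)\|_\infty\le200L .
\]
Given weights $w$, an outcome with $w(M)\ge(1-1/L)\,w\cdot x$ can be found deterministically.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:core} covers two matroids, and hence bipartite graphs. For a general graph put $L_j=(j+1)(j+2)L$ and $\pi=\prod_{j=0}^{J-1}(1-1/L_j)$. Since $\sum_j1/L_j\le1/L$, we have $\pi\ge1-1/L$. Merge, starting from the point $(1-1/L)x/\pi\in P(G)$, and use Lemma~\ref{lem:core} with parameter $L_j$ on $H_j$. Step $j$ multiplies the expected mean of the list by $1-1/L_j$, which gives the marginals. By \eqref{eq:start} and \eqref{eq:merge}, the error is at most
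\[
1+\sum_{j\ge0}12L_j2^{-j}=1+192L .
\]
Every random step chooses among polynomially many explicit outcomes, and the conditional expectation of $w(M)$ is a known affine function of the current point. Always taking the best outcome gives the last claim.
\end{proof}

The order of the error is optimal. Take $x=\frac12$ on a cycle of even length $L$. The expected size of $M$ is $(L-1)/2$, so some outcome is a perfect matching. Its number of odd-numbered edges differs from the mean by at least $(L-1)/4$.

\begin{theorem}\label{thm:weighted}
Given weights $w\ge0$, one can find in deterministic polynomial time a balanced matching of weight at least $(1-O(1/\sqrt k))\,w(M^*)$, for every balanced matching $M^*$ of quota at least $k\ge1$.
\end{theorem}
\begin{proof}
Let $x$ solve $\mathrm{LP}_k$. Put $L=\lceil\sqrt k\rceil$ and $\eta=1/L+200L/k$; we may assume $\eta\le1/2$. Apply Theorem~\ref{thm:BF} with the incidence matrix of the colors. It gives a matching $M$ with $w(M)\ge(1-\eta)\,w\cdot x$ and
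\[
(1-\eta)x(E_c)\le|M\cap E_c|\le(1+\eta)x(E_c)\qquad\text{for all }c.
\]
Apply Lemma~\ref{lem:targets} to $u_c=(1-\eta)x(E_c)$ with $h=k/2$, and keep the $z_c$ heaviest edges of $M\cap E_c$. The result is balanced, and it retains at least a fraction $(1-6/k)(1-\eta)/(1+\eta)$ of $w(M)$.
\end{proof}

The same proof applies to the intersection of two matroids, which is the setting of~\cite{CKLV}. It also gives a lottery. Take any feasible $x$ for $\mathrm{LP}_k$, sample $M$, and keep $z_c$ uniformly random edges of each color. Every outcome is then balanced, and each edge $e$ appears with probability at least $(1-O(1/\sqrt k))x_e$.

\section{Partitioning into Proportional Rounds}

We turn to repeated assignment. Call a matching $M$ \emph{proportional} if for some $\lambda\ge0$ we have $|M\cap E_c|\in\{\lfloor\lambda|E_c|\rfloor,\lceil\lambda|E_c|\rceil\}$ for all $c$. Without fairness, $\Delta$ matchings cover a bipartite graph of maximum degree $\Delta$, by K\H{o}nig's theorem. We use the following result on strong colorings.

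\begin{proposition}[\cite{HS}]\label{prop:strong}
Let the vertices of a graph of maximum degree $d$ be partitioned into blocks of size $r\ge\frac{256}{27}d$. In expected polynomial time one can partition them into $r$ independent sets, each meeting every block once.
\end{proposition}

\begin{theorem}\label{thm:rounds}
Let $G$ be a bipartite multigraph of maximum degree $\Delta\ge2$ with $|E_c|\ge k\Delta$ for all $c$, where $k\ge1$ is an integer. In expected polynomial time one can partition $E$ into $\Delta+O(\Delta/\sqrt k+\log\Delta)$ proportional matchings. For every $k$ and every even $\Delta$, some such graph with two colors needs at least $\Delta+\Delta/(5\sqrt k)$.
\end{theorem}
\begin{proof}
We maintain a partition of $E$ into a \emph{pool} and subgraphs $H$. Each $H$ has a capacity $q_H$ that bounds its degrees. The capacities sum to $\Delta$ and differ by at most one. We start with $H=G$ and an empty pool.

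\emph{Splitting.} While the largest capacity $q$ is at least $2$, do the following. Using dummy vertices and edges, extend each $H$ with $q_H\ge2$ to a $q_H$-regular bipartite multigraph on its own vertex set. On the union of these graphs, take the two partition matroids that allow $\lfloor q_H/2\rfloor$ edges at each vertex of the respective side. Let $x_e=\lfloor q_H/2\rfloor/q_H$, so that the set of edges at each vertex is tight. Let $A$ have a row for each pair $(H,c)$ and for each vertex of $G$. A real edge has the entry $1/3$ in its three rows, and a dummy edge has a zero column.

Apply Lemma~\ref{lem:core} with $L=\lceil\sqrt{kq}\rceil$, and send the real edges of $R$ to the pool. Replace $H$ by $H\cap I$ and $H\setminus(I\cup R)$, with capacities $\lfloor q_H/2\rfloor$ and $\lceil q_H/2\rceil$. The degree bounds hold by independence of $I$ and by (c).

By (a) and (b), the density $|H\cap E_c|/q_H$ is multiplied by $1-1/L$, up to an additive $O(L/q)$. By (b), each degree in the pool grows by at most $\Delta/L+12$. The values of $q$ decrease geometrically, so $\sum1/L=O(1/\sqrt k)$ and $\sum L/q=O(\sqrt k)$. We end with $\Delta$ matchings, each with between $(1-\eta)|E_c|/\Delta$ and $(1+\eta)|E_c|/\Delta$ edges of color $c$, for a rational $\eta=O(1/\sqrt k)$. The pool has maximum degree $O(\Delta/\sqrt k+\log\Delta)$.

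\emph{Trimming.} If $\eta>1/2$, then $k=O(1)$; in that case put all edges in the pool and set $\eta=1$. Otherwise let $\lambda=(1-\eta)/\Delta$. For each color $c$, give every matching the target $\lfloor\lambda|E_c|\rfloor$ or $\lceil\lambda|E_c|\rceil$, so that the targets sum to $\lfloor(1-\eta)|E_c|\rfloor$. A matching then has a surplus of $g\ge0$ edges of color $c$, which is an $O(1/\sqrt k)$ fraction of its edges of that color. If $g>0$, divide its edges of color $c$ evenly into $g$ blocks. Move one uniformly chosen edge of each block to the pool, applying Lemma~\ref{lem:blocks} to all blocks at once with the incidence vectors of the edges' endpoints. Each degree in the pool grows by $O(\Delta/\sqrt k)+4$, and all $\Delta$ matchings are now proportional.

\emph{The pool.} It has $\lceil\eta|E_c|\rceil$ edges of color $c$ and maximum degree $D=O(\Delta/\sqrt k+\log\Delta)$. Divide its edges of each color into blocks of size $r=20D$, padding the last block with isolated dummy edges. The line graph has maximum degree at most $2D$. Proposition~\ref{prop:strong} yields $r$ matchings, each proportional with parameter $\eta/r$.

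\emph{The lower bound.} Let $m=\lceil\sqrt k\rceil+1$. Take a cycle of length $2m$, colored alternately red and blue, with every edge of multiplicity $\Delta/2$. Add $k$ red and $k$ blue isolated bundles of $\Delta$ parallel edges. Suppose that $\Delta+r$ proportional matchings partition this graph. The cycle has $\Delta m$ edges, so at most $rm$ of the matchings have fewer than $m$ cycle edges. Every other matching has $m$ cycle edges of one color. Its red and blue counts differ by at most one, so it misses at least $m-1$ bundles. Bundles are missed $2kr$ times in total. Hence $\Delta\le rm+2kr/(m-1)\le5r\sqrt k$.
\end{proof}

\section{Hardness of Approximation}

We use two known results.

\begin{proposition}[{\cite[Section 6]{BFIS}}]\label{prop:rainbow}
It is NP-hard to decide whether an edge-colored path has a matching that contains every color.
\end{proposition}

\begin{proposition}[\cite{Feige}]\label{prop:gap}
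There is $\delta\in(0,1)$ for which the following is NP-hard. Given a CNF formula with three distinct variables per clause and five clauses per variable, decide whether it is satisfiable or every assignment falsifies at least a $\delta$ fraction of its clauses.
\end{proposition}

Given such a formula with $m$ clauses and $\nu=3m/5$ variables, we build a weighted instance. Let $k\ge100$ and $L=\lfloor\sqrt k\rfloor$, so that $k\ge10L$. There is a color for each clause, a color for each variable, and one extra color. Thus $m\le\ell\le2m$. Set $\alpha=\beta=1/\ell$.

For each variable $z$ take a path $e_1,\dots,e_{20L}$. For each clause containing $\bar z$, give its color to $L$ even-numbered edges in the first half of the path. For each clause containing $z$, give its color to $L$ odd-numbered edges in the second half. The remaining edges of the path get the color of $z$. Add $k-L$ isolated edges of each clause color, and $k$ isolated edges of every other color. Path edges have weight $L+1$ and isolated edges have weight $1$. Put $W=\ell k+10L^2\nu\le12km$.

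\begin{lemma}\label{lem:gap}
If the formula is satisfiable, the optimum has weight $W$ and quota $k$. If every assignment falsifies at least $\delta m$ clauses, the optimum has weight at most $W-\delta Lm/5$.
\end{lemma}
\begin{proof}
A balanced matching has the same number $k'$ of edges of each color, and $k'\le k$ because of the extra color. Its weight is $\ell k'$ plus $L$ times its number of path edges. It has at most $10L$ edges on each path, so its weight is at most $W$.

Given a satisfying assignment, take the odd edges on the paths of true variables and the even edges on the others. Each clause color receives between $L$ and $3L$ edges, and each variable color at most $10L$. Isolated edges fill every color up to exactly $k$, which gives weight $W$.

Now suppose every assignment falsifies at least $\delta m$ clauses, and let $M$ be balanced. If some clause color occurs on no path edge of $M$, then $k'\le k-L$, and $M$ has weight at most $W-\ell L$. Otherwise, set $z$ to true exactly when $M$ contains an odd edge of its path with a clause color. Call $z$ \emph{torn} if $M$ contains both an odd and an even edge of its path with clause colors. Every clause without a torn variable is satisfied, so at least $\delta m/5$ variables are torn. A matching with $10L$ edges on a path contains one edge of each pair $\{e_{2i-1},e_{2i}\}$, so after an even edge it uses only even edges. Hence $M$ has at most $10L-1$ edges on the path of each torn variable, and the bound follows.
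\end{proof}

\begin{theorem}\label{thm:hard}
There is $\gamma>0$ such that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm achieves the following on all disjoint unions of paths whose optimum has quota $k$:
\begin{enumerate}
\item[(i)] a ratio above $1-1/k$ without weights, for any fixed $k\ge1$;
\item[(ii)] a ratio above $1-\gamma/\sqrt k$ with weights, for any fixed $k\ge100$.
\end{enumerate}
The same holds for randomized algorithms unless $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}
\begin{proof}
For (i), take an instance of Proposition~\ref{prop:rainbow}. Add $k-1$ isolated edges of each color and $k$ isolated edges of one new color, and set $\alpha=\beta=1/\ell$. If the path has a matching containing every old color, the optimum has size $k\ell$ and quota $k$. Otherwise it has size at most $(k-1)\ell$. Part (ii) follows from Proposition~\ref{prop:gap} and Lemma~\ref{lem:gap}, because $\delta Lm/(5W)\ge\delta/(120\sqrt k)$.
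\end{proof}

The condition $\beta=1/\ell$ alone forces equal shares. So both bounds also hold in the $\beta$-limited case, where part (i) nearly matches Theorem~\ref{thm:beta}.

\section{Conclusions}

With any number of groups, the relative loss that exact proportional fairness forces on polynomial-time algorithms tends to zero as the quota $k$ grows. It is $\Theta(1/\sqrt k)$ with weights, and between $1/k$ and $O(\log^2k/k)$ without. We have not closed the latter gap. In particular, we do not know whether the loss in Theorem~\ref{thm:additive} can be made constant in polynomial time. We also leave open whether the term $\log\Delta$ in Theorem~\ref{thm:rounds} can be replaced by a constant.

\begin{thebibliography}{99}\small
\bibitem{AAB} R. Aharoni, N. Alon, E. Berger, M. Chudnovsky, D. Kotlar, M. Loebl, and R. Ziv, \emph{Fair representation by independent sets}, in A Journey Through Discrete Mathematics, Springer, 2017. arXiv:1611.03196.
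\bibitem{AN} M. Akbarpour and A. Nikzad, \emph{Approximate random allocation mechanisms}, Rev. Econ. Stud., 87 (2020).
\bibitem{AG} N. Alon and A. Graur, \emph{Efficient splitting of necklaces}, ICALP 2021.
\bibitem{AFK} S. Arora, A. Frieze, and H. Kaplan, \emph{A new rounding procedure for the assignment problem with applications to dense graph arrangement problems}, Math. Program., 92 (2002).
\bibitem{BKV} S. Balasubramanian, B. Kalyanasundaram, and M. Velauthapillai, \emph{Achieving fairness with hard constraints in scheduling, matching, and matroid intersection}, arXiv:2612.47190.
\bibitem{BFIS} S. Bandyapadhyay, F. V. Fomin, T. Inamdar, and K. Simonov, \emph{Proportionally fair matching with multiple groups}, arXiv:2301.03862.
\bibitem{Bansal} N. Bansal, \emph{On a generalization of iterated and randomized rounding}, Theory Comput., 20 (2024).
\bibitem{Beck} J. Beck, \emph{An algorithmic approach to the Lov\'asz local lemma. I}, Random Structures Algorithms, 2 (1991).
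\bibitem{BF} J. Beck and T. Fiala, \emph{``Integer-making'' theorems}, Discrete Appl. Math., 3 (1981).
\bibitem{BLRT} K. B\'erczi, S. Liu, V. Reis, and J. Tarnawski, \emph{Weighted equitability and matroid-constrained discrepancy}, arXiv:2608.13983.
\bibitem{BCKM} E. Budish, Y.-K. Che, F. Kojima, and P. Milgrom, \emph{Designing random allocation mechanisms: theory and applications}, Amer. Econ. Rev., 103 (2013).
\bibitem{CVZ} C. Chekuri, J. Vondr\'ak, and R. Zenklusen, \emph{Multi-budgeted matchings and matroid intersection via dependent rounding}, SODA 2011.
\bibitem{CKLV} F. Chierichetti, R. Kumar, S. Lattanzi, and S. Vassilvitskii, \emph{Matroids, matchings, and fairness}, AISTATS 2019.
\bibitem{DGLMS} S. Duppala, N. Grammel, J. Luque, C. MacRury, and A. Srinivasan, \emph{Proportionally fair matching via randomized rounding}, AAAI 2025. arXiv:2412.11238.
\bibitem{Feige} U. Feige, \emph{A threshold of $\ln n$ for approximating set cover}, J. ACM, 45 (1998).
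\bibitem{GRSZ} F. Grandoni, R. Ravi, M. Singh, and R. Zenklusen, \emph{New approaches to multi-objective optimization}, Math. Program., 146 (2014).
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.
\bibitem{HS} D. G. Harris and A. Srinivasan, \emph{A constructive Lov\'asz local lemma for permutations}, Theory Comput., 13 (2017).
\bibitem{Haviv} I. Haviv, \emph{The complexity of finding fair independent sets in cycles}, ITCS 2021.
\bibitem{HST} E. Hogan, A. Scott, and D. Tsarev, \emph{Colour-balanced subgraphs}, arXiv:2604.09449.
\bibitem{KLS} T. Kir\'aly, L. C. Lau, and M. Singh, \emph{Degree bounded matroids and submodular flows}, Combinatorica, 32 (2012).
\bibitem{LOSZ} A. Linhares, N. Olver, C. Swamy, and R. Zenklusen, \emph{Approximate multi-matroid intersection via iterative refinement}, Math. Program., 183 (2020).
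\bibitem{LSV} L. Lov\'asz, J. Spencer, and K. Vesztergombi, \emph{Discrepancy of set-systems and matrices}, European J. Combin., 7 (1986).
\bibitem{Stamoulis} G. Stamoulis, \emph{Approximation algorithms for bounded color matchings via convex decompositions}, MFCS 2014.
\end{thebibliography}

\end{document}
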